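# Boundary Smoothness and the Limits of One-third Time Scaling in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two explanations of neural scaling laws make incompatible predictions. One ties the loss exponent to the dimension $d$ of the data manifold. The other derives the exponent $1/3$ from softmax and cross-entropy whenever the target is peaked. We determine when each applies to infinitely wide networks in the kernel regime, with matching upper and lower bounds for gradient flow and online SGD. The deciding quantity is the smoothness $\gamma$ of the decision boundary. For a deep ReLU student and a random teacher with $\gamma>1$, the exponent is $\min\{1/3,\gamma/(d+\gamma)\}$. For creased polyhedral boundaries it is $\min\{1/3,2/(d+1)\}$. No nonconstant labelling gives gradient flow an exponent above $1/3$. The threshold $\gamma=d/2$ is nearly independent of the learner: below $\gamma=(d-1)/2$, no architecture or optimizer attains one-third data scaling on these random teachers.

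## 1 Introduction

The test loss of large networks falls as a power of the training budget (Kaplan et al., 2020; Hoffmann et al., 2022). Whether the exponent can be predicted or improved depends on what sets it.

One answer is geometry. A network must resolve its target on a $d$-dimensional manifold, so the exponent shrinks like $1/d$ (Spigler et al., 2020; Sharma & Kaplan, 2022). Liu et al. (2026a) proposed another. To produce peaked outputs, a softmax must raise its inverse temperature $\beta$. The loss is then of order $1/\beta$, and gradient flow gives $\beta\sim\tau^{1/3}$, where $\tau$ is the accumulated learning rate. No dimension appears.

Their derivation uses a linear student that stays proportional to its teacher. Such a student already has the correct decision boundary, so the difficulty behind the first answer is absent. A nonlinear network faces both difficulties at once.

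> **Q: Softmax or geometry?**
> When a network must learn the decision boundary and also become confident, what is the exponent, and when is it $1/3$?

We answer this for every student whose kernel generates a Sobolev space of order above $\max\{d,3\}/2$. This class includes infinitely wide deep ReLU networks. Section 2 defines the model and Section 3 gives its exponents. Section 4 specializes them to ReLU networks and compares them with arbitrary learners. Sections 5 and 6 cover earlier work and limitations. All proofs are in Appendix A.

> **Contributions**
> - We prove one-third scaling for nonlinear students on smooth boundaries, in arbitrarily high dimension and without an alignment assumption.
> - We locate the smoothness at which this law ends and find the exponents that replace it.
> - We show that no learner can move the threshold by more than half a derivative from that of a ReLU network.

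## 2 Toy Model

Inputs lie on a compact connected smooth Riemannian manifold $X$ without boundary, of dimension $d\ge2$. Their law $\mu$ has a density bounded above and below. There are $n\ge2$ classes.

A teacher has logits $u:X\to\mathbb R^n$ and target distribution $p(x)=\mathrm{Softmax}(\beta^*u(x))$. Its top class is $Y(x)$, with ties broken by index. Unless stated otherwise, $\beta^*=\infty$, so that $p=e_Y$ is one-hot. In this case the model makes sense for any measurable labelling $Y$.

The student has logits $f=(f_1,\dots,f_n)$, output $q=\mathrm{Softmax}(f)$, and loss
$$L(f)=-\int\sum_i p_i(x)\ln q_i(x)\,d\mu(x).$$
Each $f_i$ belongs to the reproducing kernel Hilbert space (RKHS) of a kernel $K$, and $\|f\|^2=\sum_i\|f_i\|_K^2$. We assume that this space is the Sobolev space $H^s(X)$, with an equivalent norm, and that
$$s>\max\{d,3\}/2 .$$

Training starts from $f=0$ and uses one of two algorithms.

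- **Gradient flow.** Here $\partial_\tau f=\int K(\cdot,x)\,(p(x)-q(x))\,d\mu(x)$, and $L(\tau)=L(f_\tau)$.
- **Online SGD.** We use $D$ independent examples $x_t\sim\mu$, $y_t\sim p(x_t)$, and set
$$f_{t+1}=f_t+\eta_tK(\cdot,x_t)\big(e_{y_t}-q(x_t)\big),\qquad \eta_t=\eta\Big(1-\frac t{D+1}\Big).$$
We require $\eta\le1/(2k_0)$, where $k_0=\sup_xK(x,x)$. The time is $\tau=\sum_{t=0}^D\eta_t=\eta(D+2)/2$, and $L(\tau)$ is the loss of the last iterate $f_D$, averaged over the examples.

A **random teacher of smoothness $\gamma>0$** has i.i.d. coordinates $u_i$. Each is a continuous centered Gaussian field whose covariance has RKHS $H^{\gamma+d/2}(X)$, with an equivalent norm. Matérn fields are examples. The sample paths have every Hölder order below $\gamma$.

At each input these logits are i.i.d. Gaussian, as in Liu et al. (2026a). Their low-temperature expansion uses only this one-point law and cannot distinguish different values of $\gamma$.

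> **Key concepts**
> - The gap $\Delta(x)$ is the largest teacher logit minus the second largest.
> - The order $s$ measures how strongly the student resists fine detail.
> - The smoothness $\gamma$ measures how little fine detail the teacher has. We write $\sigma=\min\{\gamma,1\}$.

The constants $c,C>0$, and those in $\asymp$, may depend on $X,\mu,K,n$ and on the fixed labelling or the teacher's law. They never depend on $\tau,D,\eta$ or $\beta^*$.

## 3 Toy Model Analysis

We begin with a heuristic count for $\gamma>1$. To reach loss $\varepsilon$, the student needs logits of slope $1/\varepsilon$ across the boundary. This costs squared norm $\varepsilon^{-2}$.

It must also place the boundary within distance $\varepsilon$. It therefore has to follow ripples down to the wavelength $\delta$ with $\delta^\gamma=\varepsilon$. There are about $\delta^{1-d}$ such ripples. Each requires an order-one correction to the logits on a cube of side $\delta$, at cost $\delta^{d-2s}$.

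The training time is roughly the squared norm divided by the loss, which gives
$$\tau\;\approx\;\underbrace{\varepsilon^{-3}}_{\text{confidence}}\;+\;\underbrace{\varepsilon^{-(2s+\gamma-1)/\gamma}}_{\text{boundary}} .$$
The main theorem shows that this count is correct, and extends it to the fractal range $\gamma<1$.

**Theorem 1 (Random teachers).** *Let the teacher be random with smoothness $\gamma\notin\{1,s-\frac12\}$, let $\beta^*\in[1,\infty]$, and put*
$$\alpha=\min\Big\{\frac13,\ \frac{\gamma}{2s+\gamma-\sigma}\Big\}=
\begin{cases}
\gamma/(2s), & \gamma<1,\\[2pt]
\gamma/(2s+\gamma-1), & 1<\gamma<s-\frac12,\\[2pt]
1/3, & \gamma>s-\frac12 .
\end{cases}$$
*For both algorithms and all $1\le\tau\le(\beta^*)^{1/\alpha}$, the loss averaged over teachers satisfies*
$$\mathbb E\,L(\tau)\asymp\tau^{-\alpha}.$$
*At each such time, $c\tau^{-\alpha}\le L(\tau)\le C\tau^{-\alpha}$ also holds with probability at least $c$ over the teacher. At $\gamma=s-\frac12$, the bounds on $\mathbb E L(\tau)$ hold with $\alpha=1/3$, up to powers of $\ln(1+\tau)$.*

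> **Result 1: Three phases**
> Softmax sets the exponent when $\gamma>s-\frac12$. Below this threshold the boundary sets it, with one law for differentiable boundaries and another for fractal ones.

The threshold lies half a derivative below the order $s$ of the student's own space. The student needs the teacher's fine detail only near the boundary and can discard it elsewhere. The upper bound comes from such a *pruned teacher*, which replaces the aligned student.

The lower bound must exclude every other strategy, including logits that bear no resemblance to the teacher's. On a small cube, either the student spends norm or its logits are close to a polynomial, whose coefficients may be arbitrarily large. We show that no polynomial of bounded degree can follow the random boundary.

The same tools apply to individual labellings. Call $Y$ *nonconstant* if no class has full measure. On the sphere $X=\mathbb S^d$, call $Y$ *polyhedral* if it is constant on each open cell cut out by finitely many great hyperspheres.

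A *crease* is a point near which only two classes occur and one of them is a wedge. By a wedge we mean, up to a null set, the intersection of two hemispheres whose boundaries are distinct and pass through the point.

**Theorem 2 (Fixed labellings).** *Let $Y$ be nonconstant and $\beta^*=\infty$.*

*(a) For gradient flow, $\limsup_{\tau\to\infty}\tau^{1/3}L(\tau)>0$.*

*(b) Suppose $Y$ comes from a teacher $u\in C^\gamma$ with $\gamma>s-\frac12$, and $\mu(\Delta\le t)\le Ct$ for all $t>0$. Then $L(\tau)\asymp\tau^{-1/3}$ for both algorithms and all $\tau\ge1$. For gradient flow, the logit scale satisfies $\|f_\tau\|_{L^2(\mu)}\asymp\tau^{1/3}$ for large $\tau$.*

*(c) Suppose $Y$ is polyhedral and has a crease. If $s\ne3$, then $L(\tau)\asymp\tau^{-\min\{1/3,\,1/s\}}$ for both algorithms and all $\tau\ge1$. If $s=3$, this holds up to powers of $\ln(1+\tau)$.*

Part (b) establishes both predictions of Liu et al. (2026a) in this model: the decay of the loss and the growth of the logits.

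> **Result 2: One-third is a ceiling**
> Once the boundary is smooth enough, further smoothness does not change the exponent. No nonconstant labelling gives gradient flow a larger one.

## 4 Wide Networks and Arbitrary Learners

Consider an infinitely wide fully connected ReLU network with at least two hidden layers and with its initial output subtracted. In the kernel regime it follows the dynamics of Section 2 (Jacot et al., 2018).

On $\mathbb S^d$, the eigenvalue at spherical-harmonic degree $k$ has order $k^{-d-1}$ for the neural tangent kernel. It has order $k^{-d-3}$ for the kernel of the last hidden layer (Bietti & Bach, 2021; see also Chen & Xu, 2021). Training all layers therefore gives $s=(d+1)/2$, and training only the head gives $s=(d+3)/2$. By the Sobolev trace theorem, the same formulas hold on any compact smooth $d$-dimensional submanifold of a larger sphere.

The second kernel is also the covariance of a randomly initialized network. Such a network is thus a random teacher with $\gamma=3/2$. A finite ReLU teacher without biases gives a polyhedral labelling of $\mathbb S^d$. Theorems 1 and 2 give the following exponents, up to logarithms where the two entries of a minimum coincide.

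| Teacher | All layers trained ($d\ge3$) | Head trained ($d\ge2$) |
|---|---|---|
| Fixed and $C^\infty$, as in Theorem 2(b) | $\frac13$ | $\frac13$ |
| Random, $\gamma>1$ | $\min\{\frac13,\frac{\gamma}{d+\gamma}\}$ | $\min\{\frac13,\frac\gamma{d+\gamma+2}\}$ |
| Random, $\gamma<1$ | $\frac\gamma{d+1}$ | $\frac\gamma{d+3}$ |
| Random infinitely wide ReLU network | $\min\{\frac13,\frac3{2d+3}\}$ | $\frac3{2d+7}$ |
| Finite bias-free ReLU network with a crease | $\min\{\frac13,\frac2{d+1}\}$ | $\min\{\frac13,\frac2{d+3}\}$ |

The first row can be compared with the squared loss, for which a wide ReLU network learns the indicator of a smooth region with exponent $1/(d+1)$ (Velikanov & Yarotsky, 2021). Cross-entropy removes the dimension from this exponent.

The entry $3/(2d+7)$ describes a random teacher head and a trained student head that share their hidden states. This is the setup of Liu et al. (2026a), with the hidden states now produced by an infinitely wide ReLU network. The exponent is below $1/3$ for every $d\ge2$.

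The last row has a critical dimension. When all layers are trained, creases are harmless for $d<5$ and set the exponent for $d>5$.

One might attribute the slow phases of Theorem 1 to the frozen kernel. For the most part they are forced by the data.

**Theorem 3 (Arbitrary learners).** *Let the teacher be random with smoothness $\gamma\ne1$, and let $\beta^*=\infty$. Every learner, possibly randomized, that maps $D\ge1$ independent labelled examples to a predictor $q$ has expected cross-entropy at least*
$$c\,D^{-\gamma/(d+\gamma-\sigma)} .$$

For $1<\gamma<d/2$, one pass of SGD on the ReLU network has exponent $\gamma/(d+\gamma)$. Feature learning, adaptive optimizers and repeated epochs together can raise it at most to $\gamma/(d+\gamma-1)$.

> **Result 3: A nearly learner-independent threshold**
> For random teachers in dimension $d\ge3$, a wide ReLU network attains one-third data scaling when $\gamma>d/2$. No learner attains it when $\gamma<(d-1)/2$ and $\gamma\neq1$.

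## 5 Related Works

The closest works concern the one-third law itself. Liu et al. (2026a) derived it for an aligned linear student. They left open its robustness in deeper models and the extent of its universality class. Kühn et al. (2026) derived it for online SGD with a linear student in the thermodynamic limit, and identified the role of thin layers around the decision boundary. Lee et al. (2026) found the same tuned data exponent for several optimizers in a single-layer model. Liu et al. (2026b) extended the aligned analysis to attention. These analyses do not treat the cost of learning a curved boundary.

Dimension-dependent exponents were developed by Spigler et al. (2020), from whom we take the Gaussian-field teacher, and by Sharma & Kaplan (2022) and Bahri et al. (2024). Velikanov & Yarotsky (2021) and Bordelon et al. (2024) obtained time exponents for the squared loss. Recent cross-entropy laws assume power-law class frequencies or spectra in linear models (Tsiolis et al., 2026; Benhaim et al., 2026; Chen et al., 2026).

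There is also a literature on classification from a fixed sample. Steinwart & Scovel (2007) proved error bounds for support vector machines with a tuned bandwidth. Paccolat et al. (2021) argued by scaling that such machines avoid the curse of dimension on simple smooth boundaries, with an error exponent tending to $1/3$ in high dimension. Our results concern the cross-entropy along the training trajectory, and include matching lower bounds and the transition to rough boundaries.

For $\gamma>1$, the exponent in Theorem 3 is the classical minimax exponent for boundary estimation (Korostelev & Tsybakov, 1993). That theorem adapts the classical argument to a Gaussian teacher. The main new results are Theorems 1 and 2.

Several ingredients are borrowed. The comparison inequality for convex flows is classical (Brezis, 1973). The last-iterate argument follows Shamir & Zhang (2013) and Defazio et al. (2023). Keeping wavelets near a singular set is standard in nonlinear approximation (DeVore, 1998). The bound on polynomial sign patterns is the usual dimension argument (Dudley, 1978).

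## 6 Discussion

Confidence and boundary resolution are separate costs, and the larger one sets the exponent. The softmax explanation and the geometric explanation each describe part of one phase diagram. Peaked outputs alone do not decide between them, because the one-point law of the teacher's logits can be identical in all three phases.

The results have several limits. Theorems 1 and 2 take the width to infinity first, so they do not describe feature learning or the eventual behavior at fixed width. Only Theorem 3 applies to all architectures. The constants depend on $d$ and $n$, and the asymptotic regime may begin late when these are large. We do not treat $\gamma=1$ or determine the logarithms at the thresholds. We report no experiments and prove nothing about language data.

The theory does suggest how to interpret an observed exponent near $1/3$. If it persists on data of high intrinsic dimension, the decision boundaries cannot resemble those of a random field of low smoothness. They must be very smooth or have other structure that the network exploits.

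## Appendix A: Theoretical Analysis

Put $\varphi(z)=\ln(1+e^{-z})$. The *margin* of $f$ at $x$ is $m=f_Y-\max_{i\ne Y}f_i$. With hard labels, the loss at $x$ lies between $\varphi(m)$ and $(n-1)\varphi(m)$. Labels are hard except in A.2, which allows any target, and in A.6.

### A.1 Standard Tools

We take $C^\gamma$ to be the Hölder–Zygmund space. It contains $H^{\gamma+d/2}$. For $\gamma\ne1$, its elements are Hölder of order $\sigma$, which means Lipschitz when $\gamma>1$. For background on wavelets and Gaussian fields, see Giné & Nickl (2016, Chapters 2 and 4).

**Wavelets.** Every Hölder continuous $h$ on $X$ has a uniformly convergent expansion
$$h=h^{(0)}+\sum_{j\ge1}\sum_{\lambda\in I_j}c_\lambda(h)\psi_\lambda,\qquad \|h^{(0)}\|_{H^s}\le C\|h\|_\infty .$$
For $\lambda\in I_j$, the function $\psi_\lambda$ is supported in a ball $B_\lambda=B(x_\lambda,C2^{-j})$. The balls of one level have bounded overlap, so $|I_j|\le C2^{jd}$. The linear functionals $c_\lambda$ vanish on constants. For $\lambda\in I_j$,
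$$|c_\lambda(h)|\le C2^{-j\gamma}\|h\|_{C^\gamma},$$
and at each level
$$\sum_{I_j}|\psi_\lambda|\le C_0,\qquad
\Big\|\sum_{I_j}a_\lambda\psi_\lambda\Big\|_{H^s}^2\le C2^{j(2s-d)}\sum_{I_j}|a_\lambda|^2. \tag{1}$$
To obtain this system, expand $h$ in finitely many charts using sufficiently regular compactly supported wavelets, normalized in sup norm and starting from a fine fixed scale. Then multiply by a smooth partition of unity.

**Local polynomials.** Let $Q$ be a coordinate cube of side $\delta\le1$. Let $|F|_{s,Q}$ be the order-$s$ Sobolev seminorm on $Q$, in Slobodeckij form when $s$ is not an integer. The Bramble–Hilbert lemma (Dupont & Scott, 1980), the embedding $H^s\subset L^\infty$ and scaling give a polynomial $P$ of degree at most $s$ with
$$\sup_Q|F-P|\le C\delta^{s-d/2}|F|_{s,Q}. \tag{2}$$
For disjoint cubes inside a fixed coordinate cube, $\sum_Q|F|_{s,Q}^2\le C\|F\|_{H^s}^2$.

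**Gaussian fields.** The variance of a linear functional of $u_i$ is its squared dual norm on the RKHS. Hence $\mathbb E|c_\lambda(u)|^2\le C2^{-2j\gamma}$ and $\mathbb E|u(x)-u(y)|^2\le C\,\mathrm{dist}(x,y)^{2\sigma}$. Gaussian moment bounds and Dudley's entropy bound give, for each fixed $k$,
$$\mathbb E|c_\lambda(u)|^k\le C2^{-kj\gamma},\qquad
\mathbb E\sup_{y\in B(x,r)}|u(y)-u(x)|^k\le Cr^{k\sigma}. \tag{3}$$
The sup norm of $u$ has finite moments. For $\gamma>1$, so does its Lipschitz constant.

We also use *splitting*. Suppose $h_1,\dots,h_m$ have squared RKHS norms summing to at most $c_*^{-2}$. By Cauchy–Schwarz, the covariance of $u_i$ minus $c_*^2\sum_ah_a(x)h_a(y)$ is positive semidefinite. We may therefore write
$$u_i=v_i+\sum_a\xi_ah_a, \tag{4}$$
where the $\xi_a$ are i.i.d. $N(0,c_*^2)$ and independent of the Gaussian field $v_i$.

### A.2 Gradient Flow and SGD

Define the nonincreasing function
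$$V(\tau)=\min_f\Big\{L(f)+\frac{\|f\|^2}{2\tau}\Big\}.$$

**Lemma 1.** *Fix any target. The output $f$ of either algorithm satisfies $\|f\|^2\le8\tau V(\tau)$, on average over the examples in the case of SGD. For every $\kappa>0$,*
$$V(\kappa\tau)-\frac4\kappa V(\tau)\ \le\ L(\tau)\ \le\ 2e^2\,V(\tau). \tag{5}$$

*Proof.* Let $g$ attain $V(\tau)$, so that $\|g\|^2\le2\tau V(\tau)$.

For gradient flow, convexity gives $\frac{d}{dt}\frac12\|f_t-g\|^2\le L(g)-L(f_t)$. The loss decreases along the flow, so integration yields
$$\tfrac12\|f_\tau-g\|^2+\tau L(\tau)\le\tau V(\tau).$$
This proves the norm bound and the upper bound.

For SGD, add an unused step with index $D$. In this proof $\mathbb E$ averages over the examples. Put
$$a_t=\mathbb EL(f_t),\qquad R_j=\sum_{t=j}^D\eta_t,\qquad S_j=\frac1{R_j}\sum_{t=j}^D\eta_ta_t .$$
Since $|q-e_y|^2\le2(1-q_y)^2\le-2\ln q_y$, the stochastic gradient at step $t$ has second moment at most $2k_0a_t$. Expand the squared distance to any $h$ that is determined by time $j$, and use convexity. For $j\le k\le D$,
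$$\mathbb E\|f_{k+1}-h\|^2+2\sum_{t=j}^k\eta_t(1-k_0\eta_t)a_t\le\mathbb E\|f_j-h\|^2+2\,\mathbb EL(h)\sum_{t=j}^k\eta_t .$$

Taking $j=0$ and $h=g$ gives $S_0\le2V(\tau)$ and $\mathbb E\|f_D-g\|^2\le2\tau V(\tau)$. The norm bound follows.

Taking $h=f_j$ and $k=D$ gives $(1-k_0\eta_j)S_j\le a_j$. Therefore
$$R_{j+1}S_{j+1}=R_jS_j-\eta_ja_j\le(R_{j+1}+k_0\eta_j^2)S_j .$$
The schedule satisfies $\eta_j^2/R_{j+1}\le4\eta/(D+1)$ for $j<D$. Hence $a_D=S_D\le e^{4k_0\eta}S_0\le2e^2V(\tau)$.

For the lower bound in (5), use the output as a competitor in $V(\kappa\tau)$ and apply the norm bound. ∎

Suppose that $V(t)\ge ct^{-\alpha}$ for all $t\ge1$, with $\alpha<1$, and that $V(\tau)\le C\tau^{-\alpha}$. A large constant $\kappa$ in (5) then gives $L(\tau)\asymp\tau^{-\alpha}$. If the upper bound has an extra power of $\ln(1+\tau)$, a polylogarithmic $\kappa$ gives the same conclusion up to logarithms.

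Since (5) is linear in $V$ and $L$, these deductions also hold after averaging over teachers. It remains to estimate $V$.

### A.3 Pruned Teacher

**Lemma 2.** *For the random teacher of Theorem 1 and $\tau\ge1$, we have $\mathbb EV(\tau)\le C\tau^{-\alpha}$. At $\gamma=s-\frac12$ there is an extra factor $\ln^4(1+\tau)$. Under the assumptions of Theorem 2(b), $V(\tau)\le C\tau^{-1/3}$.*

*Proof.* Fix $J\ge1$. Put $\beta=2^{J\gamma}$ and $c_\lambda=c_\lambda(u)\in\mathbb R^n$. For $1\le j\le J$, let
$$w_j=c\,(1+\min\{j,J-j\})^{-2},$$
where $c$ is independent of $J$ and small enough that $C_0\sum_jw_j\le1/4$.

*Keep* the index $\lambda\in I_j$, for $j\le J$, if
$$|c_\lambda|>w_j\inf_{B_\lambda}\Delta .$$
Let $g$ be $u^{(0)}$ plus the kept terms, and let $\rho$ be the sum of all terms with $j>J$. The discarded terms of level $j\le J$ contribute at most $C_0w_j\Delta(x)$ at $x$. Thus
$$|g-u|\le\Delta/4+|\rho|, \tag{6}$$
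and $g$ has margin at least $\Delta/2-2|\rho|$.

*Loss.* Use (4) to split a random constant off each $u_i$, and call the remainder $v$. The coefficients $c_\lambda$, the tail $\rho$ and all increments of $u$ depend only on $v$. Given $v$, each difference $u_i(x)-u_k(x)$ with $i\ne k$ has a bounded density. Hence
$$\mathbb P(\Delta(x)\le t\mid v)\le Ct. \tag{7}$$
Since $\varphi$ is decreasing, the conditional expected loss of $\beta g$ at $x$ is at most
$$C\int_0^\infty\varphi\big(\beta t/2-2\beta|\rho(x)|\big)\,dt\le\frac C\beta\big(1+\beta^2|\rho(x)|^2\big).$$
By (1) and (3), $\mathbb E|\rho(x)|^2\le C\beta^{-2}$. So $\mathbb EL(\beta g)\le C/\beta$.

*Norm.* Let $\omega_\lambda=\sup_{B_\lambda}|u-u(x_\lambda)|$. If $\lambda$ is kept, then $\Delta(x_\lambda)\le|c_\lambda|/w_j+2\omega_\lambda$. By (7), (3) and Cauchy–Schwarz,
$$\mathbb E\big[|c_\lambda|^2\mathbf 1_{\rm kept}\big]\le C\,\mathbb E\big[|c_\lambda|^2(|c_\lambda|/w_j+\omega_\lambda)\big]\le C\,2^{-j(2\gamma+\sigma)}/w_j .$$
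Put $\theta=s-\gamma-\sigma/2$. Since $s>3/2$, it vanishes only at $\gamma=s-\frac12$. By (1) and the triangle inequality,
$$(\mathbb E\|g\|^2)^{1/2}\le C+C\sum_{j=1}^J2^{j\theta}w_j^{-1/2}\le C2^{J\theta_+}, \tag{8}$$
where $\theta_+=\max\{\theta,0\}$. If $\theta=0$, the last bound is $CJ^2$ instead.

Using $\beta g$ as a competitor gives
$$\mathbb EV(\tau)\le C2^{-J\gamma}+C2^{2J(\gamma+\theta_+)}/\tau,$$
with an extra factor $J^4$ if $\theta=0$. Choose $J$ so that $2^{J(3\gamma+2\theta_+)}\asymp\tau$. Since $\gamma/(3\gamma+2\theta_+)=\alpha$, we get $\beta\asymp\tau^\alpha$ and the claimed bound.

*Fixed teacher.* Now $\gamma>1$, $\theta<0$ and $|\rho|\le C/\beta$. The assumption $\mu(\Delta\le t)\le Ct$ replaces (7) and gives $L(\beta g)\le C/\beta$.

Because $u$ is Lipschitz, every kept ball of level $j$ lies in $\{\Delta\le C2^{-j}/w_j\}$. By bounded overlap, at most $C2^{j(d-1)}/w_j$ indices of that level are kept. So (8) holds without the expectation, and the conclusion follows as before. ∎

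### A.4 One-third Ceiling

**Lemma 3.** *Let $Y$ be nonconstant and $3/2<r\le s$. Every student satisfies*
$$L(f)\ge\frac{c}{1+\|f\|_{H^r}} .$$
*In particular, $V(\tau)\ge c\tau^{-1/3}$ for $\tau\ge1$.*

*Proof.* Choose a class $i$ such that $A=\{Y=i\}$ has $0<\mu(A)<1$. Since $X$ is connected, $\mathbf 1_A$ fails to be almost everywhere constant on some coordinate cube. By Fubini's theorem there is a coordinate direction, and a positive-measure family of segments crossing the cube in that direction, on each of which both $A$ and $A^c$ have length at least $c$.

Put $F=f_i-\max_{k\ne i}f_k$. The loss is at least $\varphi(F)$ on $A$ and at least $\varphi(-F)$ on $A^c$.

Let $\Lambda$ be the Lipschitz constant of $F$ on a segment. In one dimension, $H^r$ embeds in the Lipschitz functions. The squared $H^r$ norms of $f$ on parallel segments integrate to at most $C\|f\|_{H^r}^2$, by extension and Plancherel's theorem. So $\int\Lambda^2\le C\|f\|_{H^r}^2$.

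If $F$ has no zero on a segment of the family, it has the wrong sign on a length at least $c$. If it has a zero, then $|F|\le1$ on a length at least $c/(1+\Lambda)$. In both cases the segment contributes at least $c/(1+\Lambda)$ to the loss. Jensen's inequality gives the first claim.

For the second claim, take $r=s$ and minimize $c/(1+R)+R^2/(2\tau)$ over $R\ge0$. ∎

### A.5 Local Polynomial Obstruction

For a coordinate cube $Q$, define
$$\mathrm{err}(Q)=\inf_{\deg P\le s}\mathrm{vol}\Big(Q\cap\big(\{Y=1,\,P\le0\}\cup\{Y=2,\,P>0\}\big)\Big).$$

**Lemma 4.** *For disjoint cubes $Q$ of side $\delta$ inside a fixed coordinate cube,*
$$V(\tau)\ge c\sum_Q\min\big\{\mathrm{err}(Q),\ \delta^{d-2s}/\tau\big\},$$
*where $c$ does not depend on the labelling.*

*Proof.* Take any $f$, put $F=f_1-f_2$, and choose $P$ on each cube by (2).

If $\sup_Q|F-P|>1$, then $|F|_{s,Q}^2\ge c\delta^{d-2s}$. Otherwise the margin of $f$ is at most $1$ at every point where $P$ errs, and $Q$ contributes at least $c\,\varphi(1)\,\mathrm{err}(Q)$ to the loss. Summing over the cubes bounds $L(f)+\|f\|^2/(2\tau)$ from below. ∎

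**Lemma 5.** *Let the teacher be random with $\gamma\ne1$. Let $Q$ be a cube with center $z$ and sufficiently small side $\delta$, inside a fixed coordinate cube. With probability at least $c\delta^\sigma$,*
$$\mathrm{err}(Q)\ge c\,\delta^{d+\gamma-\sigma}\qquad\text{and}\qquad|u_1(z)-u_2(z)|\le C\delta^\sigma. \tag{9}$$

*Proof.*

*Step 1: isolate independent bumps.* Let $N$ be one more than the dimension of the space of polynomials of degree at most $s$. Since $d\ge2$, we can fix $N$ disjoint closed columns in $(-\frac12,\frac12)^d$, each the product of a $(d-1)$-dimensional ball and $[-\frac14,\frac14]$. Fix smooth functions $0\le\phi_a\le1$ with disjoint compact supports in this open cube, such that $\phi_a=1$ on column $a$.

Put $h_a(x)=\delta^\gamma\phi_a((x-z)/\delta)$, and let $T_a\subset Q$ be the rescaled column. Let $h_0$ be $x_d-z_d$ times a fixed cutoff that equals $1$ on the fixed coordinate cube.

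The functions $1,h_0,\dots,h_N$ have $H^{\gamma+d/2}$ norms bounded uniformly in $Q$. By (4),
$$u_1=v+\zeta+\xi_0h_0+\sum_{a=1}^N\xi_ah_a,$$
where $\zeta,\xi_0,\dots,\xi_N$ are i.i.d. centered Gaussians of a fixed variance, independent of $v,u_2,\dots,u_n$. Define
$$U=v+\zeta+\xi_0h_0-u_2,\qquad\text{so that}\qquad u_1-u_2=U+\sum_{a=1}^N\xi_ah_a .$$

*Step 2: bring the boundary into $Q$.* For a constant $M$, impose the following conditions on $v,u_2,\dots,u_n$:

- $u_2(z)\ge u_k(z)+1$ for all $k\ge3$.
- $|v(z)|+|u_2(z)|\le M$.
- If $\gamma<1$, each of these fields oscillates by at most $M\delta^\gamma$ on $Q$. If $\gamma>1$, each is $M$-Lipschitz on $Q$.

The first condition has probability at least $c$. The other two fail with probability at most $C/M$, by the moment bounds in A.1. Those bounds apply to $v$ because they apply to $u_1$ and to each term subtracted from it.

Fix $M$ so large that all three conditions hold with probability at least $c$. For small $\delta$ we then have $u_2>u_k$ on $Q$ for all $k\ge3$. So the sign of $u_1-u_2$ determines the label on $Q$.

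Put $M'=8+8M\sqrt d$. Require in addition that
$$|U(z)|\le\delta^\sigma,\qquad \xi_0\in[M',2M'].$$
The first requirement places $\zeta$ in an interval of length $2\delta^\sigma$ inside a fixed bounded set. Hence the event $\mathcal G$ that all conditions so far hold has probability at least $c\delta^\sigma$. It is independent of $\xi_1,\dots,\xi_N$.

For a suitable constant $C_1\ge1$, define $Z_a=T_a\cap\{|U|\le C_1\delta^\gamma\}$. We claim that on $\mathcal G$,
$$\mathrm{vol}(Z_a)\ge c\,\delta^{d+\gamma-\sigma},\qquad
\mathrm{vol}\big(Q\cap\{|U|\le2C_1\delta^\gamma\}\big)\le C\delta^{d+\gamma-\sigma}. \tag{10}$$

If $\gamma<1$, choose $C_1$ so that $|U|\le C_1\delta^\gamma$ on all of $Q$. Both bounds follow because $\sigma=\gamma$.

If $\gamma>1$, then $|U(x)-\xi_0(x_d-z_d)|\le(1+2M\sqrt d)\delta$ on $Q$. So $U$ changes sign on every segment of $T_a$ in the $x_d$ direction. Its slope in that direction lies between $1$ and $2M'+2M$ throughout $Q$. Both bounds follow by integrating over segments.

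*Step 3: find a pattern that no polynomial fits.* Condition on everything except $\xi_1,\dots,\xi_N$, and assume $\mathcal G$.

Take any points $x^a\in Z_a$, for $a=1,\dots,N$. By the choice of $N$, there are numbers $t_a$, at least one of them positive, such that $\sum_at_aP(x^a)=0$ for all $P$ of degree at most $s$. No such $P$ is positive at exactly those $x^a$ with $t_a>0$, because the sum would then be positive.

So every tuple has an unattainable pattern in $\{\pm1\}^N$, where $+1$ stands for $P>0$ and $-1$ for $P\le0$. One pattern $\epsilon$ is therefore unattainable on at least a fraction $2^{-N}$ of $Z_1\times\dots\times Z_N$.

By a union bound, for each $P$ the fractions of the sets $Z_a$ on which it disagrees with $\epsilon_a$ sum to at least $2^{-N}$. Hence every $P$ disagrees with $\epsilon$ on a volume at least $2^{-N}\min_a\mathrm{vol}(Z_a)$.

With conditional probability at least $c$, we have $\epsilon_a\xi_a\in(C_1,2C_1)$ for every $a$. Then $u_1-u_2$ has sign $\epsilon_a$ throughout $Z_a$, and (10) gives the first part of (9). The second part follows from $|U(z)|\le\delta^\sigma$ and $|\xi_a|<2C_1$. ∎

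### A.6 Proof of Theorem 1

*Hard labels.* The teacher's values at two distinct points form a nondegenerate Gaussian vector. By continuity, $Y$ is therefore nonconstant with positive probability. On that event, $\inf_{\tau\ge1}\tau^{1/3}V(\tau)>0$ by Lemma 3. Hence $\mathbb EV(\tau)\ge c\tau^{-1/3}$.

Next, tile a fixed coordinate cube by cubes of side $\delta$, where $\delta^{2s+\gamma-\sigma}\asymp1/\tau$. Let $W$ count the cubes that satisfy (9). Lemmas 4 and 5 give
$$V(\tau)\ge c\,\delta^{d+\gamma-\sigma}\,W,\qquad \mathbb EW\ge c\,\delta^{\sigma-d}.$$
So $\mathbb EV(\tau)\ge c\delta^\gamma\ge c\tau^{-\gamma/(2s+\gamma-\sigma)}$ for large $\tau$. Monotonicity of $V$ extends this to all $\tau\ge1$.

Together the two bounds give $\mathbb EV(\tau)\ge c\tau^{-\alpha}$. Lemma 2 gives the matching upper bound, and Lemma 1 transfers both to $\mathbb EL(\tau)$. This includes the critical case.

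*Finite temperature.* Write $L_{\beta^*}$ and $V_{\beta^*}$ for the quantities with soft targets. Since $p_Y\ge1/n$, we have $L_{\beta^*}\ge L/n$. Hence $V_{\beta^*}\ge V/n$ at all times.

For the upper bound, use the competitor $\beta g$ of Lemma 2. For $i\ne Y$, put $t_i=u_Y-u_i\ge\Delta$. Then $p_i\le e^{-\beta^*t_i}$, and (6) gives $g_Y-g_i\le\frac32t_i+2|\rho|$. Therefore
$$L_{\beta^*}(\beta g)-L(\beta g)=\beta\int\sum_{i\ne Y}p_i\,(g_Y-g_i)\,d\mu\le C\beta\int e^{-\beta^*\Delta/2}\Big(\frac1{\beta^*}+|\rho|\Big)d\mu .$$
By (7), the expectation is at most $C\beta/(\beta^*)^2+C/\beta^*$. In the stated range of times, $\beta\asymp\tau^\alpha\le\beta^*$, so this is at most $C\tau^{-\alpha}$. Lemma 1 applies as before.

*Probability statement.* Let $x\ne y$ lie in the fixed coordinate cube. There is a function $h$ of bounded $H^{\gamma+d/2}$ norm with $|h(x)-h(y)|\ge c|x-y|^\sigma$. For $\gamma>1$ take a cut-off coordinate function, and for $\gamma<1$ take a bump of width $|x-y|$.

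Splitting $1$ and $h$ off $u_1$ shows that the values of $u_1-u_2$ at $x$ and $y$ have joint density at most $C|x-y|^{-\sigma}$. Using the second part of (9) and $\sigma<d$, we obtain
$$\mathbb EW^2\le C\delta^{\sigma-d}+C\delta^{2\sigma}\sum_{z\ne z'}|z-z'|^{-\sigma}\le C\delta^{2\sigma-2d},$$
where the sum runs over the centers of the cubes.

By the Paley–Zygmund inequality, $W\ge c\delta^{\sigma-d}$ with probability at least $c$. Use this bound when $\alpha<1/3$, and Lemma 3 when $\alpha=1/3$. In either case there is $c_1>0$ such that, for each $t\ge1$, we have $V_{\beta^*}(t)\ge ct^{-\alpha}$ with probability at least $c_1$.

By Markov's inequality, $V_{\beta^*}(\tau)\le C\tau^{-\alpha}$ with probability at least $1-c_1/2$. Take $t=\kappa\tau$ for a large constant $\kappa$, and apply (5) on the intersection of the two events. ∎

### A.7 Proof of Theorem 2

**(a)** The energy identity for gradient flow gives
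$$\|f_{2\tau}-f_\tau\|^2\le\tau\int_\tau^{2\tau}\|\partial_tf_t\|^2dt\le\tau L(\tau).$$
Suppose $L(\tau)=o(\tau^{-1/3})$. Summing over dyadic times gives $\|f_{2^k}\|=o(2^{k/3})$. Lemma 3 then gives $2^{k/3}L(2^k)\to\infty$, a contradiction.

**(b)** Lemmas 2 and 3 give $V(\tau)\asymp\tau^{-1/3}$. Lemma 1 gives the law for the loss and, for gradient flow, $\|f_\tau\|_{H^s}\le C\tau^{1/3}$.

Fix $r\in(3/2,s)$. By Lemma 3 and interpolation, for large $\tau$,
$$c\tau^{1/3}\le\|f_\tau\|_{H^r}\le C\|f_\tau\|_{L^2}^{1-r/s}\|f_\tau\|_{H^s}^{r/s}.$$
Hence $\|f_\tau\|_{L^2}\asymp\tau^{1/3}$.

**(c) Lower bound.** Number the two classes at the crease so that class 1 is the wedge and class 2 is the other. In gnomonic coordinates, followed by a linear map, the wedge is $\{x_1>0,\ x_2>0\}$. We claim that $\mathrm{err}(Q)\ge c\delta^d$ for small cubes centered on $\{x_1=x_2=0\}$.

By translation and scaling, it suffices to treat one cube. Suppose a sequence of polynomials has error tending to zero. Normalize their coefficients and pass to a nonzero limit $P$. The zero set of $P$ is null, so $P>0$ almost everywhere on the wedge and $P<0$ almost everywhere on the rest of the cube.

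Write $P=x_1^kR$, where $R$ does not vanish identically on $\{x_1=0\}$. The sign of $P$ changes across $\{x_1=0,\ x_2>0\}$, so $k$ is odd. It does not change across $\{x_1=0,\ x_2<0\}$, so $k$ is even. This contradiction proves the claim.

There are at least $c\delta^{2-d}$ disjoint such cubes. With $\delta^{2s}\asymp1/\tau$, Lemma 4 gives $V(\tau)\ge c\delta^2\ge c\tau^{-1/s}$. Lemma 3 gives $V(\tau)\ge c\tau^{-1/3}$.

**Upper bound.** Let $S$ be the union of the pairwise intersections of the distinct great hyperspheres that define $Y$. Its $r$-neighborhood has measure at most $Cr^2$. For $j\ge-1$, put
$$A_j=\{x:\ 2^{-j}<\mathrm{dist}(x,S)\le2^{1-j}\}.$$

A point within distance $r$ of two of the hyperspheres is within distance $Cr$ of $S$. So $A_j$ can be covered by at most $C2^{j(d-2)}$ balls of radius $c2^{-j}$, whose doubles have bounded overlap and meet at most one hypersphere each. For each ball, take a nonnegative bump $\chi$ that equals $1$ on the ball, is supported in its double, and has $k$-th derivatives of size $O(2^{jk})$.

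Assign one function to each ball:

- If $Y=i$ almost everywhere on the double, assign $\chi e_i$.
- Otherwise there is a unit normal $\nu$ such that, on the double, $Y=i$ where $\langle\nu,x\rangle>0$ and $Y=i'$ where $\langle\nu,x\rangle<0$. Assign $2^j\langle\nu,x\rangle\,\chi\,(e_i-e_{i'})$.

Every assigned function has nonnegative margin almost everywhere. Their sum $g_j$ has $k$-th derivatives of size $O(2^{jk})$ and support of measure $O(4^{-j})$. Interpolation between integer orders gives $\|g_j\|\le C2^{j(s-1)}$.

Choose $J\ge0$ with $4^{Js}\asymp\tau$, and put
$$f=\sum_{j=-1}^Jb_jg_j,\qquad b_j=(\tau4^{-js})^{1/3}.$$
Margins are superadditive. So the loss of $f$ integrated over a ball of level $j\le J$ is at most $C2^{-jd}/b_j$. The $2^{-J}$-neighborhood of $S$ contributes at most $C4^{-J}\le C4^{-J}/b_J$. Therefore
$$L(f)\le C\tau^{-1/3}\sum_{j=-1}^J4^{j(s/3-1)},\qquad
\frac{\|f\|^2}\tau\le C\tau^{-1/3}\Big(\sum_{j=-1}^J2^{j(s/3-1)}\Big)^2 .$$
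Thus $V(\tau)$ is at most $C\tau^{-1/3}$ for $s<3$, at most $C\tau^{-1/s}$ for $s>3$, and at most $C\tau^{-1/3}\ln^2(1+\tau)$ for $s=3$. Lemma 1 completes the proof. ∎

### A.8 Proof of Theorem 3

Tile a fixed coordinate cube by cubes of side $\delta$, where $\delta^{d+\gamma-\sigma}\asymp1/D$ with a sufficiently small constant. Fix one cube $Q$ and use the decomposition in the proof of Lemma 5. The event $\mathcal G\cap\{C_1<|\xi_1|<2C_1\}$ has probability at least $c\delta^\sigma$.

On this event, condition on all of the teacher's randomness except the sign of $\xi_1$. Two equally likely labellings remain. One assigns class 1 to all of $Z_1$, and the other assigns class 2. They agree outside $Q\cap\{|U|\le2C_1\delta^\gamma\}$.

By (10) and the choice of $\delta$, all $D$ inputs miss this set with probability at least $1/2$. The learner's output then has the same law under both labellings. For any prediction $q$,
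$$-\tfrac12(\ln q_1+\ln q_2)\ge\ln2 .$$
So the conditional expected loss on $Z_1$ is at least $c\,\mathrm{vol}(Z_1)\ge c\delta^{d+\gamma-\sigma}$.

Each cube therefore contributes at least $c\delta^{d+\gamma}$ to the expected loss. Summing over the cubes gives at least $c\delta^\gamma\ge cD^{-\gamma/(d+\gamma-\sigma)}$. ∎
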